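# Global convergence of a randomly perturbed infomax algorithm to a demixing matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Xin showed that the infomax algorithm with vanishing random perturbations approaches the stationary set of its mean differential equation, provided the iterates stay bounded. That set can contain stable points which separate nothing. We change their algorithm in two ways: long steps are clipped, and each perturbation is scaled by a measured dependence between the outputs. For independent zero-mean sources, at most one of them Gaussian, and under moment and mixing conditions, we prove almost sure convergence to a single demixing matrix. This holds in every dimension and from every invertible initial matrix, with no boundedness assumption.

The result applies to a fixed smooth, odd, nondecreasing nonlinearity of power growth that meets the classical local stability condition. Under the whiteness constraint, with a generic adaptive nonlinearity, no stability condition is needed, and for i.i.d. samples finite fourth moments suffice. Steps of order $n^{-\alpha}$, $1/2<\alpha<1$, give the almost sure rate $o(n^{-\beta})$ for all $\beta<\alpha-1/2$. Convergence extends to stationary ergodic inputs for monotone steps $O(1/n)$ and sufficiently sparse perturbations. The results are asymptotic and do not bound the time before separation.

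AMS 2000 SUBJECT CLASSIFICATIONS: 62L20, 62H25, 94A12.

KEYWORDS AND PHRASES: Blind source separation, spurious equilibria, state-dependent perturbation, global convergence.

## 1. Introduction

In blind source separation one observes $x=As$, where $A$ is an unknown invertible $d\times d$ matrix and $s$ has independent components. A matrix $W$ is *demixing* if $WA$ is a permutation matrix times an invertible diagonal matrix. We denote the set of these matrices by $\mathcal M$.

Put $y=Wx$ and fix a nonlinearity $f(y)=(f_1(y_1),\dots,f_d(y_d))^T$. The infomax method [3] maximizes the likelihood
$$J(W)=\log|\det W|-\sum_i E\int_0^{y_i}f_i(t)\,dt .$$
Its natural gradient form [2] is
$$W(n+1)=W(n)+\nu_n\big(I-\langle f(y)y^T\rangle_n\big)W(n),\tag{1.1}$$
where $y=W(n)x$ and $\langle\varphi\rangle_n=L^{-1}\sum_{i=nL+1}^{(n+1)L}\varphi(x(i))$ is an average over a block of $L$ samples. The invertible equilibria form the set
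$$S=\{W\in GL(d):g(W)=0\},\qquad g(W)=I-E[f(y)y^T].\tag{1.2}$$

He and Xin [16] add random matrices $b_k\chi_k$, with $b_k\to0$, to (1.1) at increasingly separated times. Their Theorem 2.2 states that the iterates, assumed uniformly bounded, approach one component of the stationary set of $\dot W=g(W)W$. The proof treats the sampling error as a martingale difference, as it is for i.i.d. samples. The theorem does not say that the limit separates the sources. The choice of noise and the rate of convergence are left open there.

Results on the avoidance of saddle points [24, 25] do not settle separation, because $J$ can have spurious maxima, even global ones [13]. The stability theory of demixing equilibria [1, 5, 12] is local. The global results known to us concern special contrasts, such as the cubic nonlinearity for two sources [7], deflation by kurtosis [9], and fourth order objectives for whitened data [14, 18]. Wider classes of sources are handled by batch methods [6, 15, 20].

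We prove three results for the algorithm with clipped steps. Each assumes the moment and step size conditions (E) or (M) of section 2, which allow dependent data.

1. For the vanishing perturbations of [16] and continuous $f$ of power growth, $W(n)$ and $W(n)^{-1}$ are almost surely bounded. If $J(S)$ has empty interior, the iterates approach a component of $S$ (Theorem 2.5).
2. Let $b_k$ be scaled by the dependence between the outputs. Suppose the sources are centered and at most one is Gaussian. For a common smooth, odd, nondecreasing nonlinearity of power growth, the *local* stability condition implies *global* almost sure convergence to a demixing matrix, whatever other maxima $J$ has (Theorems 2.7 and 3.1).
3. With the same perturbations and sources, the whiteness constraint and a generic adaptive nonlinearity give this conclusion without a stability condition (Theorem 3.2).

Under (M) we also obtain a rate in 2 and 3 for power-law steps. Under (E), results 2 and 3 require sufficiently sparse perturbation times.

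Several ideas come from earlier work. Normalized steps appear in [5], and random search was joined to stochastic approximation in [26]. Noise that vanishes at the target is used by Engquist, Ren and Yang [10]. Huynh and Engquist [17] use it to obtain almost sure convergence on a torus by combining exploration with local capture, as we do. Their noise depends on the objective value, which would not work here because the best likelihood may be spurious. Characteristic functions serve as measures of dependence in [6, 11, 20]. Adapting the nonlinearity through the stability coefficient follows [22], and testing Stein's identity at a random location follows [19].

Our contribution is the global analysis on the noncompact group $GL(d)$, with gradient and dependence both estimated from the data stream. Its main tool is a Lyapunov inequality that holds sample by sample.

Section 2 gives the algorithm and the convergence proofs. Section 3 determines the separating equilibria and their stability. Section 4 shows by examples what fails without each of the two changes.

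## 2. Analysis of convergence

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the operator norm, and $C$ for constants that may change from line to line. Two learning rules are treated together.

**Rule I (infomax).** Let $F(y)=f(y)y^T$, where $f$ is continuous and, for some $p\ge0$,
$$|f(y)|\le C(1+|y|)^p,\qquad y\cdot f(y)\ge C^{-1}|y|^{p+1}-C.\tag{2.1}$$
This covers $\tanh t$, $t\pm\tanh t$ and $t^3$, with $p=0,1,3$ respectively.

**Rule II (whiteness constraint, adaptive nonlinearity).** Fix $\mu\in\mathbb R$ and let $\psi(t)=e^{-(t-\mu)^2/2}$. For $c$ in the cube $\Theta=[-|\mu|-2,|\mu|+2]^d$ put
$$F(y,c)=yy^T+uy^T-yu^T,\qquad u_i=c_i\psi(y_i),\qquad h_i(y)=\psi'(y_i)-y_i\psi(y_i).$$
The function $h$ takes values in $\Theta$. For this rule we set $f(y)=y$ and $p=1$.

In both rules $F-f(y)y^T$ is skew-symmetric. For Rule I the variable $c$ is absent and $\Theta$ is a point.

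Let $0<\nu_n\le1$ and $\sum\nu_n=\infty$. The *length* of an interval $\mathcal I$ of indices is $\ell(\mathcal I)=\sum_{n\in\mathcal I}\nu_n$. Choose times $0=n_0<n_1<\cdots$ such that the $k$-th *epoch* $[n_{k-1},n_k)$ has length $T_k\ge1$, with $T_k\to\infty$. The algorithm starts at any $(W(0),c(0))\in GL(d)\times\Theta$ and reads
$$\begin{aligned}
G_n&=I-\langle F(W(n)x,c(n))\rangle_n,\\
\tau_n&=\min\{\nu_n,\ \eta_n/\|G_n\|\},\qquad \eta_n=(2+|\log\nu_n|)^{-1},\\
W(n+1)&=(I+\tau_nG_n)W(n)+\textstyle\sum_k b_k\chi_k\mathbf 1_{\{n+1=n_k\}},\\
c(n+1)&=(1-\nu_n)c(n)+\nu_n\langle h(W(n)x)\rangle_n .
\end{aligned}\tag{2.2}$$
As in [16], the entries of the matrices $\chi_k$ are independent and uniform on $[-1,1]$. A step is *clipped* if $\tau_n<\nu_n$.

Cut each epoch deterministically into intervals of length between 1 and 3, called *windows*. Values at the end of a window are always taken before any perturbation is added. Let $\mathcal I_k$ be the last window of epoch $k$, and let $\bar W_k$ be the iterate at its start.

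For $\xi\in\mathbb R^d$ put $\omega_j=\exp(\mathrm i\,\xi_j(Wx)_j)$ and
$$D_{\mathcal I}(W,\xi)=\sum_{j<l}\big|\langle\omega_j\omega_l\rangle_{\mathcal I}-\langle\omega_j\rangle_{\mathcal I}\langle\omega_l\rangle_{\mathcal I}\big|,\qquad \langle\varphi\rangle_{\mathcal I}=\frac1{\ell(\mathcal I)}\sum_{n\in\mathcal I}\nu_n\langle\varphi\rangle_n .$$
Then $0\le D_{\mathcal I}\le d^2$. We consider either deterministic amplitudes $b_k\to0$, or
$$b_k=\gamma_k(D_k-\delta_k)_+,\qquad D_k=D_{\mathcal I_k}(\bar W_k,\xi_k).\tag{2.3}$$
Here $\xi_k$ is standard normal and $\gamma_k$ is standard exponential. The numbers $\delta_k\ge0$ form any deterministic sequence tending to zero, and $\delta_k\equiv0$ is allowed. All $\xi_k,\gamma_k,\chi_k$ are independent of one another and of the data. Computing $D_k$ takes $O(d^2)$ memory and $O(d^2)$ operations per sample.

Throughout, the input is stationary and $x$ is not supported on a proper linear subspace. For some $q\ge p+1$ we assume one of the following.

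**(E)** The input is ergodic, $E|x|^q<\infty$, $\nu_n$ is nonincreasing, and $\sup_n n\nu_n<\infty$.

**(M)** $E|x|^{2q}<\infty$, $\sum\nu_n^2<\infty$, and there is a summable sequence $\rho_m$ such that, for all $i,m\ge1$ and all square integrable $\varphi(x)$,
$$\big\|E[\varphi(x(i+m))\mid x(1),\dots,x(i)]-E\varphi(x)\big\|_{L^2}\le\rho_m\|\varphi(x)\|_{L^2}.$$

The last inequality holds for i.i.d. inputs and for $\rho$-mixing inputs with summable coefficients.

**Lemma 2.1.** *Let $K$ be compact and let $\varphi$ be continuous on $K\times\mathbb R^d$, with $|\varphi(v,x)|\le C(1+|x|)^q$. Almost surely, for every $T$,*
$$\sup_{v\in K}\Big|\sum_{n\in\mathcal I}\nu_n\big(\langle\varphi(v,\cdot)\rangle_n-E\varphi(v,x)\big)\Big|\to0\quad\text{as }\min\mathcal I\to\infty,\ \ \ell(\mathcal I)\le T.$$
*Under (M), deterministic square integrable functions $\varphi_n$ also satisfy*
$$E\max_{m\in\mathcal I}\Big|\sum_{n\in\mathcal I,\,n\le m}\nu_n(\langle\varphi_n\rangle_n-E\varphi_n)\Big|^2\le C\sum_{n\in\mathcal I}\nu_n^2E|\varphi_n|^2.\tag{2.4}$$

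*Proof.* For (2.4) we use the decomposition of [23]. Let $\mathcal F_i=\sigma(x(1),\dots,x(i))$, trivial for $i\le0$. A centered function $Y_i$ of $x(i)$ equals
$$\sum_{m\ge0}\big(E[Y_i|\mathcal F_{i-m}]-E[Y_i|\mathcal F_{i-m-1}]\big).$$
For fixed $m$ these terms are martingale differences in $i$, of norm at most $\rho_m\|Y_i\|_{L^2}$, where $\rho_0=1$. Doob's inequality for each $m$ and Minkowski's inequality in $m$ give (2.4).

Now fix $v$. Under (M), (2.4) shows that $\sum\nu_n(\langle\varphi\rangle_n-E\varphi)$ converges almost surely. Under (E), the ergodic theorem gives $R_m=\sum_{n<m}(\langle\varphi\rangle_n-E\varphi)=o(m)$. The weighted sum over $[l,m]$ equals
$$\nu_mR_{m+1}-\nu_lR_l+\sum_{l<n\le m}(\nu_{n-1}-\nu_n)R_n .$$
It tends to zero, because $n\nu_n\le C$ and $\sum_{l<n\le m}(\nu_{n-1}-\nu_n)n\le C+T$.

For uniformity in $v$, apply this to the points of a finite $\delta$-net of $K$ and to the function $\sup_{|v-v'|\le\delta}|\varphi(v,x)-\varphi(v',x)|$, whose mean tends to zero with $\delta$. □

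We use Lemma 2.1 for countably many functions, and fix a data sequence for which its conclusion holds for all of them. An index or interval is *late* if it lies beyond a threshold that may depend on the data, but not on the iterates or the perturbations.

Probabilities concerning the iterates now refer to the perturbations alone. Fubini's theorem then gives the unconditional statements. Let $\mathcal G_k=\sigma(\xi_j,\gamma_j,\chi_j:j\le k)$. The path in epoch $k$, up to its closing perturbation, is $\mathcal G_{k-1}$-measurable.

For $W$ with singular values $\sigma_i>0$ and for $a\ge1$ define
$$U(W)=\sum_i\log(1+\sigma_i^2)+a\sum_i\log\big(1+(a\sigma_i)^{-2}\big).$$
This function is nonnegative, and its sublevel sets are compact in $GL(d)$.

**Lemma 2.2.** *There are constants $a,M,C$ such that the following hold from any starting point in $GL(d)\times\Theta$.*

*(i) Over a late interval of length at most $T$ without perturbation, $U$ increases by at most $C(T+1)$.*

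*(ii) Over a late window, $U_{\rm end}\le\max\{U_{\rm start}-1,M\}$.*

*(iii) For $W\in GL(d)$ and $b\ge0$, the matrix $W+b\chi_1$ is almost surely invertible, and $EU(W+b\chi_1)\le U(W)+C(1+b)$.*

*Proof.* For $\lambda>0$ put
$$U_\lambda(W)=\log\det(\lambda^2I+W^TW),\qquad Q_\lambda=\lambda^2(\lambda^2I+WW^T)^{-1}.$$
Let $\|X\|\le1/2$. Concavity of $\log\det$ on positive definite matrices gives
$$U_\lambda((I+X)W)-U_\lambda(W)\le2\operatorname{tr}\big((I-Q_\lambda)X\big)+d\|X\|^2 .$$
The logarithmic series gives $-\log|\det(I+X)|\le-\operatorname{tr}X+d\|X\|^2$.

Take $\lambda=1/a$, so that $U=U_1+aU_\lambda-2a\log|\det W|$. With $X=\tau_nG_n$, the change of $U$ in one unperturbed step satisfies
$$\Delta U\le2\tau_n\operatorname{tr}\big((I-Q_1-aQ_\lambda)G_n\big)+(1+3a)d\,\eta_n\tau_n\|G_n\|.$$
The skew part of $F$ does not contribute to the trace. Moreover $\|Q_\lambda W\|=\max_i\lambda^2\sigma_i/(\lambda^2+\sigma_i^2)\le\lambda/2$, and likewise $\|Q_1W\|\le1/2$. Hence $y=Wx$ satisfies $|(Q_1+aQ_\lambda)y|\le|x|$, however large $W$ is. The trace is therefore at most
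$$d-a\operatorname{tr}Q_\lambda-\big\langle y\cdot f(y)-|x||f(y)|\big\rangle_n .$$

Put $\Phi=(1+|x|)^{p+1}$. By (2.1) and Young's inequality,
$$y\cdot f(y)-|x||f(y)|\ge C^{-1}|y|^{p+1}-C\Phi .$$
Also $\|G_n\|\le C(1+\langle|y|^{p+1}\rangle_n)$, and $\operatorname{tr}Q_\lambda\ge1/2$ when $\sigma_{\min}(W)\le\lambda$. Since $\eta_n\to0$, for late $n$ we obtain
$$\Delta U\le C_1\nu_n\langle\Phi\rangle_n-\varepsilon_0\tau_n\|G_n\|-a\tau_n\mathbf 1_{\{\sigma_{\min}(W(n))\le\lambda\}},\tag{2.5}$$
where $C_1,\varepsilon_0>0$ do not depend on $a$. Lemma 2.1 now gives (i).

For (ii) set $C_2=4C_1E\Phi+1$, $a=2C_2$ and $\Lambda=C_2/\varepsilon_0$. Over a late window the first term of (2.5) sums to at most $C_2-1$. Suppose that $U_{\rm end}>U_{\rm start}-1$. Summing over the window, we get
$$\sum\tau_n\|G_n\|<\Lambda,\qquad \sum\tau_n\mathbf 1_{\{\sigma_{\min}(W(n))\le\lambda\}}<\tfrac12.\tag{2.6}$$
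We show that the starting matrix $W_0$ then lies in a fixed compact subset of $GL(d)$. Together with (i), this proves (ii).

By the first inequality in (2.6), each iterate in the window equals $PW_0$ with $\|P\|,\|P^{-1}\|\le e^{2\Lambda}$. A clipped step has $\tau_n\|G_n\|=\eta_n$, so
$$\sum(\nu_n-\tau_n)\le\Lambda\max(\nu_n/\eta_n)=o(1).\tag{2.7}$$
Thus $\sum\tau_n\ge1/2$, and the indicator in (2.6) vanishes at some step. This gives $\sigma_{\min}(W_0)\ge\lambda e^{-2\Lambda}$.

Next let $v$ be a top right singular vector of $W_0$, so that $|W(n)x|\ge e^{-2\Lambda}\|W_0\||v\cdot x|$. Put $\varphi(v,x)=\min\{1,|v\cdot x|\}^{p+1}$. From $\|G_n\|\ge-\operatorname{tr}G_n/d$ and (2.1) we get
$$\Lambda\ge C^{-1}\|W_0\|^{p+1}\sum\tau_n\langle\varphi(v,\cdot)\rangle_n-C.$$
By (2.7) and Lemma 2.1, the sum is at least $\frac12\min_{|v|=1}E\varphi(v,x)>0$. So $\|W_0\|$ is bounded, which proves (ii).

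For (iii), note that $U_1$ and $U_\lambda$ are globally Lipschitz. If $t$ is uniform on $[-1,1]$ and $\alpha\ne0$, then
$$E\log|\alpha+\beta t|\ge\log|\alpha|-2.$$
This is immediate when $|\beta|\le|\alpha|/2$. Otherwise it follows from $E\log|\alpha/\beta+t|\ge-1$. The determinant is affine in each entry. Adding the entries of $b\chi_1$ one at a time therefore gives $E\log|\det(W+b\chi_1)|\ge\log|\det W|-2d^2$. □

Since $\|\tau_nG_n\|\le1/2$, part (iii) shows that all iterates are almost surely invertible.

**Lemma 2.3.** *For either choice of amplitudes, almost surely $U(\bar W_k)\le M$ for infinitely many $k$.*

*Proof.* Put $u_k=U(\bar W_k)$. Fix a late $j$, condition on $\mathcal G_{j-1}$, and let $\Omega_k=\{u_j,\dots,u_k>M\}\in\mathcal G_{k-1}$. On $\Omega_k$, Lemma 2.2(ii) and (iii) give $E[U(W(n_k))|\mathcal G_{k-1}]\le u_k+C$.

Epoch $k+1$ has at least $T_{k+1}/3$ windows. So on $\Omega_{k+1}$ we have $u_{k+1}\le U(W(n_k))-T_{k+1}/3+1$. Since $U\ge0$,
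$$E[u_{k+1};\Omega_{k+1}]\le E[u_k;\Omega_k]+C-(T_{k+1}/3-1)P(\Omega_{k+1}).$$
If $P(\bigcap_k\Omega_k)>0$, these nonnegative expectations would tend to $-\infty$. □

Write $z=(W,c)$ and
$$H(z,x)=\big((I-F(Wx,c))W,\ h(Wx)-c\big).$$
The mean equation is
$$\dot z=\bar H(z):=EH(z,x).\tag{2.8}$$
For Rule I it reads $\dot W=g(W)W$. We interpolate the iterates by giving step $n$ the duration $\nu_n$, and use the ODE method of [21].

**Lemma 2.4.** *Start the unperturbed recursion at indices tending to infinity, from points in a compact subset of $GL(d)\times\Theta$. A subsequence of the interpolated paths converges, uniformly on bounded time intervals, to a solution of (2.8) in $GL(d)\times\Theta$. The same holds with perturbations tending to zero, if the paths stay in a compact subset of $GL(d)\times\Theta$.*

*Proof.* By Lemma 2.2(i), the paths stay in a compact set up to time $T$. On it, $|H|$ and $\|I-F\|$ are bounded by $\Psi=C(1+|x|)^q$. Since $(\nu_n-\tau_n)\|G_n\|=\nu_n(\|G_n\|-\eta_n/\nu_n)_+$, we have
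$$z(n+1)=z(n)+\nu_n\langle H(z(n),\cdot)\rangle_n+r_n,\qquad |r_n|\le C\nu_n\langle(\Psi-\eta_n/\nu_n)_+\rangle_n.\tag{2.9}$$
Here $\eta_n/\nu_n\to\infty$. Lemma 2.1 for $(\Psi-N)_+$, with $N$ large, shows that $\sum|r_n|\to0$ over intervals of bounded length.

The increment over an interval of length $\delta$ is thus at most $\delta E\Psi+o(1)$. The Arzelà–Ascoli theorem gives a subsequence with a Lipschitz limit.

To identify the limit, freeze $z$ on intervals of length about $\delta$ and apply Lemma 2.1 to $H$ and to its modulus of continuity in $z$. The total error of freezing is asymptotically at most $T$ times the mean of that modulus at scale $C\delta$. Letting $\delta\to0$ gives (2.8).

Finally, an interval of length $T$ contains at most $T+1$ perturbations, so vanishing perturbations do not affect the limit. □

**Theorem 2.5.** *Use Rule I with deterministic $b_k\to0$, and assume (E) or (M) with $q=p+1$. Then almost surely*
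$$\sup_n\big(\|W(n)\|+\|W(n)^{-1}\|\big)<\infty,$$
*and the limit set of $W(n)$ is connected and meets $S$. If $J(S)$ has empty interior, then $J(W(n))$ converges and the limit set lies in one connected component of $S$.*

The condition on $J(S)$ holds if $S$ is a finite union of sets on which $J$ is constant. By Sard's theorem it also holds if $J$ is of class $C^{d^2}$.

*Proof.* By Lemmas 2.3 and 2.2(ii), $U\le M$ at the end of arbitrarily late windows. A late perturbation maps $\{U\le M\}$ into $\{U\le M+1\}$, and the next window restores $U\le M$. Induction and Lemma 2.2(i) give the bound.

The increments of $W(n)$ now tend to zero, so the limit set $\mathcal L$ is connected. The rest is a standard argument, cf. [4]. By Lemma 2.4, each point of $\mathcal L$ starts a solution that stays in $\mathcal L$. Along solutions, $dJ/dt=\operatorname{tr}(g^Tg)$. Hence a maximizer of $J$ on $\mathcal L$ lies in $S$.

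Suppose that $J(S)$ has empty interior and $J(W(n))$ does not converge. Choose
$$\liminf J(W(n))<u'<u<\limsup J(W(n)),\qquad u\notin J(S).$$
There are infinitely many descents from $u$ to $u'$. In each, start a path at the last index with $J\ge u$. A limit of these paths starts at level $u$ and stays at or below $u$ for a positive time. This contradicts $dJ/dt>0$ at its starting point. So $J$ is constant on $\mathcal L$, and $g=0$ there. □

We turn to separation. From now on we assume the following.

**(A)** $x=As$, where the $s_j$ are independent with mean zero and variance one, and at most one is Gaussian. Also $q\ge2$, and in Rule I each $f_i$ is $C^1$ with $|f_i'(t)|\le C(1+|t|)^{q-2}$.

Then $\bar H$ is $C^1$. On a fixed ball around any point, some $\Psi=C(1+|x|)^q$ bounds $|H|$, $\|\partial_zH\|$ and $\|I-F\|$.

Call a zero $z^*\in GL(d)\times\Theta$ of $\bar H$ *stable* if all eigenvalues of $\bar H'(z^*)$ have negative real part. For such a point put
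$$\zeta_{\mathcal I}=\max_{m\in\mathcal I}\Big|\sum_{n\in\mathcal I,\,n\le m}\nu_n\langle H(z^*,\cdot)\rangle_n\Big|+\sum_{n\in\mathcal I}\nu_n\langle(\Psi-\eta_n/\nu_n)_+\rangle_n .$$
By Lemma 2.1, $\zeta_{\mathcal I}\to0$ over late intervals of length at most 3.

**Lemma 2.6.** *For a stable zero $z^*$ there are a norm $|\cdot|_*$ and constants $r>0$, $0<\theta<1$ and $C$ with the following property. If a late window $\mathcal I$ starts with error $e=|z-z^*|_*\le r$, then the error is at most $C(e+\zeta_{\mathcal I})$ throughout the window, and at most $\theta e+C\zeta_{\mathcal I}$ at its end.*

*Proof.* Let $B=\bar H'(z^*)$. Choose a norm in which $\exp(tB)$ has norm at most $\theta_0<1$ for $t\ge1$. Put $B_n=\langle\partial_zH(z^*,\cdot)\rangle_n$ and
$$m_R(x)=\sup_{|z-z^*|_*\le R}\|\partial_zH(z,x)-\partial_zH(z^*,x)\|.$$
Then $Em_R\to0$ as $R\to0$.

Number the steps of the window from $0$ and let $v_n=z(n)-z^*$. Until the path leaves the ball of radius $R$, (2.9) gives
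$$v_m=v_0+N_m+\sum_{n<m}\nu_nB_nv_n+\sum_{n<m}\nu_n\,O\big(\langle m_R\rangle_n|v_n|\big).$$
Here $N_m$ collects the terms $\nu_n\langle H(z^*,\cdot)\rangle_n+r_n$, so $|N_m|\le C\zeta_{\mathcal I}$.

Since $\sum\nu_n\langle\Psi\rangle_n\le C$, Gronwall's inequality gives $|v_m|_*\le\bar e:=C(e+\zeta_{\mathcal I})$, with $C$ independent of small $R$. If $r$ is small compared with $R$, the path therefore stays in the ball during every late window.

The sequence $v_m-N_m$ has size and total variation at most $C\bar e$. Summation by parts and Lemma 2.1 give
$$\sum_{n<m}\nu_n(B_n-B)(v_n-N_n)=o(1)\,\bar e .$$
The same sum with $N_n$ in place of $v_n-N_n$ is $O(\zeta_{\mathcal I})$. Hence
$$v_m=v_0+\sum_{n<m}\nu_nBv_n+O\big(\zeta_{\mathcal I}+(Em_R+o(1))\bar e\big).$$
The sampled path $\exp(tB)v_0$ satisfies the same relation with error $O(e\max\nu_n)$. A second use of Gronwall's inequality bounds the final error by
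$$\theta_0e+C\zeta_{\mathcal I}+C(Em_R+o(1))\bar e .$$
It remains to choose $R$ small, and then $r$. □

The next hypothesis concerns only the flow on the demixing set and its linearization there. It is verified in section 3.

**(S)** There is a finite set $\mathcal E\subset\mathcal M\times\Theta$ of stable zeros of $\bar H$ such that every solution of (2.8) starting in $\mathcal M\times\Theta$ converges to a point of $\mathcal E$.

**Theorem 2.7.** *Use the amplitudes (2.3), and assume (A) and (S).*

*(a) Under (M), from every initial point, $z(n)$ converges almost surely to a point of $\mathcal E$, and $b_k\to0$. In particular $W(n)$ converges to a demixing matrix.*

*(b) Under (E), there is a sequence $N_k$, depending only on the law of the input, the rule, $L$ and $(\nu_n)$, such that the same holds whenever $n_k\ge N_k$ for all large $k$.*

*(c) Under (M), let $\nu_n=\nu_0(n+1)^{-\alpha}$ with $1/2<\alpha<1$. Then almost surely $|z(n)-z(\infty)|=o(n^{-\beta})$ for every $\beta<\alpha-1/2$, and only finitely many steps are clipped. If $\delta_k=1/\log(k+1)$, then also $b_k=0$ for all large $k$.*

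*Proof.* **Step 1: the sampling errors.** Define
$$Z_{\mathcal I}=\sum_{z^*=(W^*,c^*)\in\mathcal E}\Big(\zeta_{\mathcal I}(z^*)+\big(E_\xi D_{\mathcal I}(W^*,\xi)^2\big)^{1/2}\Big),$$
where $E_\xi$ averages over a standard normal $\xi$. Let $\bar Z_k$ be the maximum of $Z_{\mathcal I}$ over the windows of epoch $k$.

Let $D(W,\xi)$ be $D_{\mathcal I}(W,\xi)$ with expectations in place of averages. It vanishes for $W\in\mathcal M$. So Lemma 2.1 and bounded convergence show that $Z_{\mathcal I}\to0$, uniformly over late intervals of length in $[1,3]$. We claim that for almost every data sequence
$$\sum_k\bar Z_k^2<\infty.\tag{2.10}$$

Under (E), choose $N_k$ so that, with probability at least $1-k^{-2}$, all such intervals starting at or after $N_k$ have $Z_{\mathcal I}\le1/k$. Then (2.10) follows from the Borel–Cantelli lemma.

Under (M), apply (2.4) to each average in $Z_{\mathcal I}$. The only term that is not centered is the clipping term. Since $E(\Psi-N)_+\le E\Psi^2/N$ and $\nu_n/\eta_n\le2\sqrt{\nu_n}$, its mean is at most
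$$C\sum_{\mathcal I}\nu_n^{3/2}\le C\Big(\sum_{\mathcal I}\nu_n^2\Big)^{1/2}.$$
Therefore, with expectation over the data,
$$EZ_{\mathcal I}^2\le C\sum_{n\in\mathcal I}\nu_n^2.\tag{2.11}$$
Summing over all windows gives (2.10). We again fix the data.

**Step 2: entering the basin.** Let $K=\{U\le M\}$. Let $\Gamma$ be the set swept out by the flow during times $[0,3]$ from
$$\big((K\cap\mathcal M)\cup\{A^{-1}\}\big)\times\Theta .$$
By (S), $\Gamma$ is a compact subset of the basin of attraction of $\mathcal E$, which is open. Choose $\varepsilon>0$ so that the points of $\mathbb R^{d\times d}\times\Theta$ within $2\varepsilon$ of $\Gamma$ form a compact subset $\mathcal C$ of that basin. We show that, for some $\pi_0>0$ and all late $k$,
$$P(z(n_k)\in\mathcal C\mid\mathcal G_{k-1})\ge\pi_0\quad\text{on }\{\bar W_k\in K\}.\tag{2.12}$$

By Lemma 2.4 and uniqueness of solutions, $K\cap\mathcal M$ has an open neighborhood $\mathcal N$ such that every late window starting in $\mathcal N\times\Theta$ ends within $\varepsilon$ of $\Gamma$. If $\bar W_k\in\mathcal N$, the event $\gamma_k\le\varepsilon/d^3$ forces $|b_k\chi_k|\le\varepsilon$. This proves (2.12) in that case.

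For the other case we use Comon's theorem [8, Theorem 11]: if $s$ has independent nondegenerate components, at most one of them Gaussian, and $O$ is orthogonal, then $Os$ has pairwise independent components only if $O$ is a signed permutation matrix.

If $W$ is invertible and $E_\xi D(W,\xi)=0$, then the outputs are pairwise independent. The rows of $WA$ are then orthogonal, and the theorem gives $W\in\mathcal M$. By continuity, $E_\xi D(W,\xi)\ge3\delta>0$ on the compact set $K\setminus\mathcal N$. By Lemma 2.1, $E_\xi D_{\mathcal I_k}(W,\xi)\ge2\delta$ on this set for late $k$.

Now let $\bar W_k\in K\setminus\mathcal N$. Since $\xi_k$ is independent of $\bar W_k$, we have $D_k\ge\delta$ with conditional probability at least $\delta/d^2$. In that event $(D_k-\delta_k)_+\in[\delta/2,d^2]$ for late $k$.

By Lemma 2.2(ii), the matrix to be perturbed lies in $K$. The independent matrix $\gamma_k\chi_k$ has the density
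$$X\mapsto\int_{\max|X_{ij}|}^\infty(2t)^{-d^2}e^{-t}\,dt,$$
which is bounded away from zero on bounded sets. So $|W(n_k)-A^{-1}|\le\varepsilon$ with probability bounded away from zero. This proves (2.12).

By Lemma 2.3 and the conditional Borel–Cantelli lemma, almost surely $z(n_k)\in\mathcal C$ infinitely often.

**Step 3: capture.** Take $r,\theta,C$ in Lemma 2.6 common to all $z^*\in\mathcal E$, and write $e_k=|z(n_k)-z^*|_*$. Suppose that some window of a late epoch $k$ starts with error $e\le r$, and that $m\ge1$ windows of the epoch remain.

Since $CZ_{\mathcal I}\le(1-\theta)r$ for late windows, Lemma 2.6 can be iterated. The errors at both ends of $\mathcal I_k$ are at most $\theta^{m-1}e+C\bar Z_k$. Also $\langle|x|\rangle_{\mathcal I_k}\le C$, so
$$D_k\le D_{\mathcal I_k}(W^*,\xi_k)+C|\xi_k|\,\|\bar W_k-W^*\|.$$
It follows that
$$E[e_k^2+D_k^2+b_k^2\mid\mathcal G_{k-1}]\le C(\theta^{2m}e^2+\bar Z_k^2).\tag{2.13}$$
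A whole epoch has $m\ge T_k/3\to\infty$ windows. Hence, for late $k$,
$$E[e_k^2+D_k^2+b_k^2\mid\mathcal G_{k-1}]\le\tfrac12e_{k-1}^2+C\bar Z_k^2\quad\text{on }\{e_{k-1}\le r\}.\tag{2.14}$$

Let $z(n_j)\in\mathcal C$ with $j$ late. After a fixed time $T_0$, all solutions starting in $\mathcal C$ stay within $r/2$ of $\mathcal E$. By Lemma 2.4, a window of epoch $j+1$ starts within $r$ of some $z^*\in\mathcal E$ by time $T_0+3$. This $z^*$ is $\mathcal G_j$-measurable.

Let $k^*$ be the first $k>j$ with $e_k>r$, and put
$$a_k=E\big[(e_k^2+D_k^2+b_k^2)\mathbf 1_{\{k\le k^*\}}\mid\mathcal G_j\big].$$
By (2.13), $a_{j+1}\to0$ as $j\to\infty$, uniformly over $z(n_j)\in\mathcal C$. By (2.14), $a_k\le a_{k-1}/2+C\bar Z_k^2$ for $k\ge j+2$. Using (2.10), we get
$$r^2P(k^*<\infty\mid\mathcal G_j)\le\sum_{k>j}a_k\le2a_{j+1}+C\sum_{k>j}\bar Z_k^2\longrightarrow0.$$

On $\{k^*=\infty\}$, finiteness of $\sum a_k$ gives $e_k\to0$ and $b_k\to0$ almost surely. Lemma 2.6 then gives $z(n)\to z^*$.

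Let $\Omega^*$ be the event that $z(n)$ converges to a point of $\mathcal E$ and $b_k\to0$. By Step 2, almost surely $P(\Omega^*|\mathcal G_j)\ge1/2$ for infinitely many $j$. By Lévy's zero–one law, these conditional probabilities tend to $\mathbf 1_{\Omega^*}$. So $P(\Omega^*)=1$, which proves (a) and (b).

**Step 4: the rate.** It suffices to treat rational $\beta\in(0,\alpha-1/2)$. Put $w(n)=(n+1)^\beta$. A window starting at $n$ has $O(n^\alpha)$ steps, so $w$ changes across it by a factor $1+o(1)$. Since $\sum w(n)^2\nu_n^2<\infty$, (2.11) gives
$$\sum_{\mathcal I}w(\min\mathcal I)^2Z_{\mathcal I}^2<\infty\quad\text{almost surely},$$
where the sum runs over all windows.

Multiply the estimates of Lemma 2.6 by $w$. As long as the unweighted error is at most $r$, they hold for the weighted errors, with a slightly larger $\theta<1$. The derivation of (2.14) then gives, for late $k$ and on $\{e_{k-1}\le r\}$,
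$$E[w(n_k)^2(e_k^2+D_k^2)\mid\mathcal G_{k-1}]\le\tfrac12w(n_{k-1})^2e_{k-1}^2+C\max_{\mathcal I}w(\min\mathcal I)^2Z_{\mathcal I}^2,$$
with the maximum taken over the windows of epoch $k$.

Sum as in Step 3. For each $z^*$ and each late $j$, we find that $\sum_kw(n_k)^2(e_k^2+D_k^2)<\infty$ almost surely on the event $\{e_k\le r\text{ for all }k\ge j\}$. By (a), the union of these events has probability one. The weighted form of Lemma 2.6 now gives $w(n)|z(n)-z^*|\to0$.

Moreover $D_k=o(n_k^{-\beta})=o(k^{-\beta})$, which is eventually below $1/\log(k+1)$. Finally, a clipped step near $z^*$ requires $\langle\Psi\rangle_n>\eta_n/\nu_n$. This event has probability at most $C(\nu_n/\eta_n)^2$, which is summable. □

**Remark 2.8.** *The proof uses no information about the equilibria outside $\mathcal M$. The price is that $\pi_0$ in (2.12) depends on the problem and may be very small in high dimension. In case (c) with $\delta_k=1/\log(k+1)$, Rule I coincides with the classical recursion (1.1) after a finite random time.*

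## 3. Analytical structure of the separating equilibria

We verify (S) for both rules, assuming (A). The linearizations are those of [1, 5], and we include them for completeness.

On $\mathcal M$ the outputs are $y_i=v_is_{\pi(i)}$, with $\pi$ a permutation and $v_i\ne0$. Independence and zero means make $EF$ diagonal there. So $\mathcal M\times\Theta$ is invariant under (2.8).

Near an equilibrium we write $W=(I+X)W^*$. For $i\ne j$ and a scalar nonlinearity $\phi$, the first order change of $E[\phi(y_i)y_j]$ is
$$E[\phi'(y_i)]\,E[y_j^2]\,X_{ij}+E[\phi(y_i)y_i]\,X_{ji}.\tag{3.1}$$
Every other term contains an independent factor of mean zero.

### 3.1. Infomax algorithm with a fixed nonlinearity

Let all $f_i$ equal one odd nondecreasing function $f_0$ satisfying (2.1) and (A). For $\lambda\ge0$, the function
$$m_j(\lambda)=E[\lambda s_jf_0(\lambda s_j)]=\lambda E\big[|s_j|f_0(\lambda|s_j|)\big]$$
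is continuous, runs from $0$ to $\infty$, and is strictly increasing where it is positive. Let $\lambda_j$ be the unique root of $m_j=1$, and put
$$\kappa_j=\lambda_j^2E f_0'(\lambda_js_j)-1.$$

**Theorem 3.1.** *For Rule I with this nonlinearity, suppose that*
$$(1+\kappa_i)(1+\kappa_j)>1\qquad\text{for all }i\ne j.\tag{3.2}$$
*Then (S) holds, and Theorem 2.7 applies.*

*Proof.* On $\mathcal M$ the flow is $\dot v_i=v_i(1-m_{\pi(i)}(|v_i|))$. Hence $v_i\to\pm\lambda_{\pi(i)}$, which gives $2^dd!$ possible limits.

At one of them put $\alpha_i=Ef_0'(y_i)$. By (3.1) and the analogous diagonal computation, the linearized system is
$$\dot X_{ii}=-\big(1+E[f_0'(y_i)y_i^2]\big)X_{ii},\qquad
\begin{pmatrix}\dot X_{ij}\\ \dot X_{ji}\end{pmatrix}=-\begin{pmatrix}\alpha_iv_j^2&1\\1&\alpha_jv_i^2\end{pmatrix}\begin{pmatrix}X_{ij}\\X_{ji}\end{pmatrix}.$$
The $2\times2$ matrix is symmetric with nonnegative diagonal. Its determinant is $(1+\kappa_{\pi(i)})(1+\kappa_{\pi(j)})-1>0$, so it is positive definite. Thus every limit is stable. □

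If some product in (3.2) is less than one, the same computation shows that every demixing equilibrium is linearly unstable. The second rule removes this obstacle.

### 3.2. Adaptive infomax algorithm under the whiteness constraint

**Theorem 3.2.** *For any sources satisfying (A), Rule II satisfies (S) for all $\mu$ outside a countable set that depends only on the laws of the $s_j$. For these $\mu$, Theorem 2.7 applies with $q=2$.*

*In particular, suppose the samples are i.i.d. with finite fourth moments, $\sum\nu_n^2<\infty$, and $\mu$ is drawn once, independently, from a continuous distribution. Then (2.2)–(2.3) converges almost surely to a demixing matrix from every invertible initial matrix.*

*Proof.* For a centered variable $Y$ of variance one, define
$$\Delta_Y(\mu)=E[\psi'(Y)-Y\psi(Y)]=E\big[(\mu-2Y)e^{-(Y-\mu)^2/2}\big].$$
This is an entire function of $\mu$. If $\vartheta$ is the characteristic function of $Y$, Fubini's theorem gives
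$$\int e^{\mathrm it\mu}\Delta_Y(\mu)\,d\mu=\mathrm i\sqrt{2\pi}\,e^{-t^2/2}\big(t\vartheta(t)+\vartheta'(t)\big).$$
So $\Delta_Y\equiv0$ only if $\vartheta(t)=e^{-t^2/2}$. For non-Gaussian $Y$, the zeros of $\Delta_Y$ are therefore countable. We exclude the zeros of $\Delta_{s_j}$ and $\Delta_{-s_j}$ for all non-Gaussian sources.

On $\mathcal M\times\Theta$ the flow is
$$\dot v_i=v_i(1-v_i^2),\qquad \dot c_i=Eh_i(y)-c_i .$$
Hence $v_i\to\pm1$ and $c_i\to\Delta_i:=\Delta_{\pm s_{\pi(i)}}(\mu)$. There are finitely many limits, and at each of them at most one $\Delta_i$ vanishes.

On $\mathcal M$ the mean $EF$ does not depend on $c$. So the Jacobian at a limit is block triangular, with block $-I$ for $c$.

Put $\alpha_i=E\psi'(y_i)$ and $\beta_i=E[y_i\psi(y_i)]$, so that $\alpha_i-\beta_i=\Delta_i$. The remaining block is $\dot X_{ii}=-2X_{ii}$ and, by (3.1), for $i\ne j$,
$$\dot X_{ij}=-(X_{ij}+X_{ji})-\Delta_i(\alpha_iX_{ij}+\beta_iX_{ji})+\Delta_j(\alpha_jX_{ji}+\beta_jX_{ij}).$$
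The sum $X_{ij}+X_{ji}$ decays at rate 2. On the invariant line $X_{ji}=-X_{ij}$ the equation becomes
$$\dot X_{ij}=-(\Delta_i^2+\Delta_j^2)X_{ij}.$$
All eigenvalues are negative, which proves (S). □

For i.i.d. samples the restriction on Gaussian sources cannot be removed, since a rotation of two Gaussian sources leaves the law of the data unchanged. The theorem needs no density, symmetry or nonzero cumulant of a prescribed order. For instance, it covers sources taking the values $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$, whose third and fourth cumulants vanish.

## 4. Examples of divergence and of a spurious stationary point

**Example 1.** Without clipping, the boundedness in Theorem 2.5 fails. Take $d=L=1$, i.i.d. signs $x=\pm1$, $f(t)=t$, $\nu_n=1/(n+1)$ and $b_k\le1$. An unperturbed step multiplies $W(n)$ by $1+\nu_n-\nu_nW(n)^2$. If $\nu_nW(n)^2\ge6$, then
$$|W(n+1)|\ge4|W(n)|-1\ge3|W(n)|,$$
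and so $\nu_{n+1}W(n+1)^2\ge6$. Every path with $|W(0)|\ge3$ therefore diverges.

**Example 2.** With deterministic $b_k\to0$, the conclusion of Theorem 2.7 fails even under (3.2). Take $d=2$, $A=I$, independent symmetric signs as sources, i.i.d. samples, and
$$f_0(t)=t+\frac{\sin2\pi t}{4\pi}.$$
Here $\lambda_j=1$ and $\kappa_j=1/2$, so (3.2) holds.

Let $\lambda>0$ solve $\lambda f_0(2\lambda)=1$. Since $\lambda f_0(2\lambda)\le2\lambda^2+\lambda/(4\pi)$, we have $\lambda>0.6$. Consider
$$W^\circ=\lambda\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
Its output is uniform on the four points $(\pm2\lambda,0)$ and $(0,\pm2\lambda)$. Thus $g(W^\circ)=0$, although $W^\circ\notin\mathcal M$. Using $y_1y_2=0$ and $f_0'(0)=3/2$, we find the linearization
$$\dot X_{ii}=-\big(1+E[f_0'(y_i)y_i^2]\big)X_{ii},\qquad \dot X_{ij}=-3\lambda^2X_{ij}-X_{ji}\quad(i\ne j).$$
Since $3\lambda^2>1$, the point $W^\circ$ is stable.

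Fix any deterministic $b_k\to0$ and any steps allowed by (M), and apply Lemma 2.6 at $W^\circ$. Beyond an almost surely finite index, all windows and perturbations satisfy
$$\theta r+C\zeta_{\mathcal I}+|b_k\chi_k|_*\le r .$$
A path started at $W^\circ$ at a later time $n_j$ stays within $r$ of $W^\circ$ at all window boundaries. It converges to $W^\circ$, since $\zeta_{\mathcal I}$ and $b_k$ tend to zero.

So the probability of converging to this non-separating matrix tends to one as $j\to\infty$. Starting at $n_j$ only replaces the steps and amplitudes by their tails, which satisfy the same hypotheses. With the amplitudes (2.3), the same initial matrix leads to a demixing matrix with probability one.

## Conclusions

For nonlinearities of power growth, clipping turns the boundedness assumption of [16] into a theorem and rules out singular limits. Scaling the perturbations by the dependence between the outputs then gives almost sure convergence to a demixing matrix, under the stated conditions on the sources, the data and the step sizes. For a fixed smooth, odd, nondecreasing nonlinearity, the local stability condition is enough. For the adaptive rule under the whiteness constraint, no stability condition is needed. We have not bounded the time before capture, and for merely ergodic inputs the required sparsity of the perturbations is not explicit. These questions, and the case of convolutive mixtures, remain open.
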